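# On Whether Flat Signals Are the Worst Case for Orthogonal Matching Pursuit on a Fixed Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse signals whose nonzero entries have equal magnitude ("flat" signals) are widely regarded as the hardest inputs for orthogonal matching pursuit (OMP). We ask whether this is true matrix by matrix, for noiseless measurements and unit-norm columns. Let $\rho_K$ be Tropp's exact recovery coefficient, which measures the hardest $K$-sparse signal. Consider the matrices with restricted isometry constant $\delta_{K+1}\le K^{-\gamma}$ on which OMP recovers every flat $K$-sparse signal. We prove that the supremum of $\rho_K$ over them tends to $\lfloor 1/(2\gamma)\rfloor$ as $K\to\infty$, whenever $1/(2\gamma)$ is not an integer. Thus flat signals are asymptotically the worst case for $\gamma>1/4$, but not for $\gamma<1/4$. We also show that success on all signals of dynamic range at most $D$ never guarantees success on all signals, however large $D$ is. For $D>1$, unrestricted $K$ and vanishing isometry constant, the largest possible excess $\rho_K-1$ has order $1/(D-1)$ over the real field and $1/(D^2-1)$ over the complex field.**

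***Index Terms*—Compressed sensing, orthogonal matching pursuit, exact recovery condition, restricted isometry property, flat signals, dynamic range**

## I. Introduction

### A. Overview

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $1\le K<N$. Throughout, $A=[\alpha_1,\dots,\alpha_N]\in\mathbb F^{n\times N}$ has unit-norm columns and $G=A^*A$. We observe $y=Ax$, where $x\in\mathbb F^N$ is $K$-sparse, that is, has at most $K$ nonzero entries.

OMP starts from the residual $y$. In each iteration it selects a column whose inner product with the residual has the largest modulus. It then replaces the residual by the component of $y$ orthogonal to all selected columns. We say that OMP *recovers* $x$ if its first $|\mathrm{supp}(x)|$ iterations select exactly $\mathrm{supp}(x)$, however ties are broken.

We use three features of $A$. The coherence is $\mu=\max_{i\ne j}|G_{ij}|$. The restricted isometry constant (RIC) $\delta_k$ is the largest spectral norm of $G_{SS}-I$ over $|S|\le k$. The exact recovery coefficient is

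$$\rho_K=\rho_K(A)=\max\{\|A_S^\dagger\alpha_j\|_1:\ 1\le |S|\le K,\ j\notin S\},\qquad \rho_0=0. \tag{1}$$

Suppose that any $K$ columns are independent. Then $\rho_K$ is the largest ratio, over all $K$-sparse signals, of the best wrong correlation to the best correct correlation in the first iteration. OMP recovers every $K$-sparse signal if $\rho_K<1$, and it starts with a wrong index on some such signal if $\rho_K>1$ [2].

### B. Existing Results

The condition $\delta_{K+1}<1/\sqrt{K+1}$ guarantees recovery of all $K$-sparse signals [3], and weaker conditions suffice for decaying signals [4]. Liu, Fang and Liu [1, Theorem 3] quantified the role of the signal through

$$R(x)=\max_\Lambda \|x_\Lambda\|_1/\|x_\Lambda\|_2 .$$

They proved recovery whenever $R(x)<\sqrt{1-\delta_{K+1}^2}/\delta_{K+1}$. For a given support size, $R(x)$ is largest exactly when $x$ is flat.

Other results rank signals in the same way. The closest to ours is by Herzet, Drémeau and Soussen [5]. They record the folklore that flat signals are the hardest, and they prove that every non-flat signal is recovered under a coherence bound weaker than $\mu<1/(2K-1)$. Studer [6] reaches a similar conclusion for a density-based guarantee. For Gaussian matrices, the lower bound of Wen, Zhang and Yu [7] on the recovery probability is smallest for flat signals.

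These results compare guarantees over families of matrices. They do not say what success on flat signals implies for other signals *on the same matrix*. For Basis Pursuit it implies success on all of them, since only the sign pattern matters (see the discussion in [5]). For OMP we know of no earlier treatment of this question.

### C. Paper Contribution

Suppose that OMP recovers all flat, or all nearly flat, $K$-sparse signals on a given matrix. How large can $\rho_K$ be? The RIC alone gives a bound of order $\delta_{K+1}\sqrt K$.

For flat signals, we obtain the asymptotically exact answer when the RIC is polynomially small. It is a staircase with steps at $\delta_{K+1}=K^{-1/2},K^{-1/4},K^{-1/6},\dots$, the first of which is the scale in [1], [3]. For a constant RIC, our upper and lower bounds do not match (Remark 4).

For signals of dynamic range at most $D$, we bound $\rho_K$ in terms of $D$ and $\mu$ alone, provided that $D(1-\mu)>1$. As the RIC tends to zero, our bounds on $\rho_K-1$ are optimal up to absolute constants, and the real and complex answers differ.

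Section II states the results, Section III proves them, and Section IV concludes.

*Notation:* Let $\Sigma_K(D)$ be the set of nonzero $K$-sparse $x\in\mathbb F^N$ whose largest and smallest nonzero magnitudes have ratio at most $D$. Thus $\Sigma_K(1)$ consists of the flat signals. Put $Z_D=\{0\}\cup\{z\in\mathbb F:1\le|z|\le D\}$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the induced norms, and $G_{ST}$ is the submatrix with rows $S$ and columns $T$.

## II. Main Results

Our upper bounds use only the first iteration. For $0\le t\le 1$, we say that $A$ satisfies $C(K,D,t)$ if

$$\max_{j\notin \mathrm{supp}(x)}|(Gx)_j|\le t\max_{i\in \mathrm{supp}(x)}|(Gx)_i|\qquad\text{for all }x\in\Sigma_K(D). \tag{2}$$

If OMP recovers every signal in $\Sigma_K(D)$, then $C(K,D,1)$ holds.

**Theorem 1:** Suppose that $A$ satisfies $C(K,D,t)$, and put $D_t=D(1-t\mu)$.

(a) If $D_t>t$, then

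$$\rho_K\le t\,\frac{D_t+1}{D_t-t}. \tag{3}$$

(b) If $\mathbb F=\mathbb C$ and $D_1=D(1-\mu)>2$, then

$$\rho_K\le t\sqrt{1+\frac{4}{(D_1-2)^2}}. \tag{4}$$

*Proof:* See Section III-A.

*Remark 1:* Theorem 1 needs no RIC assumption and does not deteriorate with $K$. For example, let $\mu\le1/4$, and suppose that OMP recovers all $K$-sparse signals of dynamic range at most $4$. Then $\rho_K\le2$.

Theorem 1 says nothing when $D=t=1$. The next result covers this case.

**Theorem 2:** Suppose that $A$ satisfies $C(K,1,t)$. Let $m\ge1$ be an integer and let $0<\eta\le1/5$. If

$$\delta_{K+1}\le\eta\,K^{-1/(2m+2)},$$

then

$$\rho_K\le(mt+2\eta)\,e^{6m\eta}. \tag{5}$$

*Proof:* See Section III-B.

*Remark 2:* Take $m=1$. If $\delta_{K+1}=o(K^{-1/4})$, then (5) gives $\rho_K\le t+o(1)$, so no signal is appreciably harder than the hardest flat one. In particular, if flat signals pass the first iteration with a fixed margin $t<1$, then for large $K$ OMP recovers all $K$-sparse signals. Without information about flat signals, an RIC of order $K^{-1/2}$ is required [3].

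The following constructions control every iteration of OMP.

**Theorem 3:** Let $D\ge1$. In each case below there is a real matrix $A$ with $K+1$ unit-norm columns on which OMP recovers every signal in $\Sigma_K(D)$, and which has the stated properties.

(a) Let $d\ge4$ and $m\ge1$ be integers, let $K\ge d+d^2+\dots+d^m$, and put $\theta=(1-3/d)/D$. Over either field, one can have

$$\delta_{K+1}\le\frac{2}{\sqrt d},\qquad \rho_K\ge\theta+\theta^2+\dots+\theta^m. \tag{6}$$

(b) Let $\delta,\varepsilon>0$, and let $K$ be sufficiently large in terms of $D,\delta,\varepsilon$. One can have $\delta_{K+1}\le\delta$ and

$$\rho_K\ge 1-\varepsilon+\begin{cases}1/(4D+1),&\mathbb F=\mathbb R,\\ 1/(8D^2-1),&\mathbb F=\mathbb C.\end{cases} \tag{7}$$

*Proof:* See Section III-C.

*Remark 3:* By (7), for any $D$ there are matrices with arbitrarily small RIC on which OMP fails, but only on signals of dynamic range greater than $D$. The usual comparison of flat and Gaussian signals can also be reversed. For every $\delta,\varepsilon>0$ there is a matrix with $\|G-I\|_2\le\delta$ on which OMP recovers every flat signal, yet fails with probability at least $1-\varepsilon$ on an i.i.d. Gaussian signal with a suitable fixed support. Appendix II proves this, and shows that the matrices in Theorem 3 can be extended to wide ones.

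To compare the bounds, let $\Gamma_{\mathbb F}(K,\delta,D)$ be the supremum of $\rho_K(A)$ over matrices $A$ over $\mathbb F$, of any size, that have unit-norm columns, satisfy $\delta_{K+1}\le\delta$, and allow OMP to recover all of $\Sigma_K(D)$. Put

$$\Gamma_{\mathbb F}(D)=\lim_{\delta\downarrow0}\ \sup_K\Gamma_{\mathbb F}(K,\delta,D).$$

**Corollary 1:** Parts (a) and (b) hold over either field.

(a) If $\gamma>0$ and $1/(2\gamma)$ is not an integer, then

$$\lim_{K\to\infty}\Gamma_{\mathbb F}(K,K^{-\gamma},1)=\left\lfloor\frac1{2\gamma}\right\rfloor .$$

(b) If $K\to\infty$ and $\ln\ln K\ll\ln(1/\delta)\ll\ln K$, then

$$\Gamma_{\mathbb F}(K,\delta,1)=(1+o(1))\,\frac{\ln K}{2\ln(1/\delta)} .$$

(c) For every $D>1$,

$$\frac{1}{11(D-1)}\le\Gamma_{\mathbb R}(D)-1\le\frac{2}{D-1},\qquad \frac{1}{11(D^2-1)}\le\Gamma_{\mathbb C}(D)-1\le\frac{10}{D^2-1}.$$

*Proof:* See Section III-D.

*Remark 4:* Fix $0<\delta\le1/14$ and let $K\to\infty$. Theorem 2 with $\eta=e\delta$ and $m=\lceil\frac12\ln K\rceil$ gives $\Gamma_{\mathbb F}(K,\delta,1)=O(K^{3e\delta}\ln K)$. Theorem 3(a) with $d=\lceil\ln K\rceil$ and $m=\lfloor\ln(K/2)/\ln d\rfloor$ gives a lower bound of order $\ln K/\ln\ln K$. We have not determined the true order in this regime.

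## III. Proof

We use three standard facts.

(p1): If $\mathrm{supp}(x)\subset S$, $j\notin S$ and $\beta=A_S^\dagger\alpha_j$, then $(Gx)_j=\beta^*(Gx)_S$. This holds because $A_S\beta$ is the projection of $\alpha_j$ onto the range of $A_S$.

(p2): Suppose that $\delta_{K+1}\le\delta<1$. Then $\mu\le\delta$. For disjoint sets $T,U$ with $|T|+|U|\le K+1$, we have $\|G_{TT}^{-1}G_{TU}\|_2\le\delta/(1-\delta)$. Hence $\rho_k\le\delta\sqrt k/(1-\delta)$ for $k\le K$.

(p3): Let $G$ be positive definite. Suppose that OMP has selected $\Lambda\subsetneq\mathrm{supp}(x)$, and put $T=\mathrm{supp}(x)\setminus\Lambda$. The correlations with the residual form the vector $c=Gh$, where $h$ is determined by

$$h_T=x_T,\qquad h_l=0\ \ (l\notin\mathrm{supp}(x)),\qquad c_\Lambda=0 .$$

Equivalently, $c=(G_{\cdot T}-G_{\cdot\Lambda}G_{\Lambda\Lambda}^{-1}G_{\Lambda T})x_T$.

The hardest signal on $S$ solves $(Gx)_S=\sigma$, where $\sigma$ is the sign vector of $\beta$. Its magnitudes are uncontrolled. We replace it by a minimizer of a quadratic form over admissible magnitudes. Using coordinatewise optimality in this way is classical, as in Bang's lemma [8] and in closest-lattice-point arguments. The additional step here is to apply (2) to the minimizer with one coordinate deleted, which controls the effect of the magnitude constraint.

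The three lemmas below are proved in Appendix I.

**Lemma 1:** Suppose that $C(K,D,t)$ holds. Let $1\le|S|\le K$, $j\notin S$ and $\beta=A_S^\dagger\alpha_j$. Write $\beta_i=|\beta_i|\sigma_i$ with $\sigma_i\in\mathbb F$ and $|\sigma_i|=1$. Let $\lambda>0$, and let $Y_i\subset Z_D$, $i\in S$, be nonempty compact sets. Then there is a vector $x$ supported in $S$, with $x_i\in Y_i$, such that the quantities

$$c_i=(Gx)_i,\qquad f_i=c_i-x_i,\qquad g_i=\lambda\sigma_i-f_i,\qquad L=\max_{i\in S}|c_i|$$

satisfy, for every $i\in S$:

(i) $x_i$ is a point of $Y_i$ nearest to $g_i$, and $c_i-\lambda\sigma_i=x_i-g_i$;

(ii) $|f_i|\le t(L+\mu D)$.

Moreover,

$$\sum_{i\in S}|\beta_i|\operatorname{Re}(\bar\sigma_ic_i)\le tL. \tag{8}$$

**Lemma 2:** Suppose that $C(K,1,t)$ holds, $\delta_{K+1}\le\delta$ and $0<\delta\le\eta\le1/5$. Put $q=\eta^2/\delta^2$. Then, for $0\le k\le K$,

$$(1-3\eta)\rho_k\le\rho_{\lfloor k/q\rfloor}+t(1+\eta). \tag{9}$$

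The last lemma concerns a triangular matrix. Put

$$\kappa=\frac{2D}{2D+1}\ \ (\mathbb F=\mathbb R),\qquad \kappa=1-\frac1{4D^2}\ \ (\mathbb F=\mathbb C),$$

and fix $0<b<1/(1+\kappa)$. Split the indices into a singleton $\{j\}$, a set $B_1$ of size $d$, a set $B_2$ of size $d^2$, and any number of spare indices. Let $V$ be the matrix whose only nonzero entries are

$$V_{ji}=\frac bd,\qquad V_{jl}=\frac{b(1+\kappa)}{d^2},\qquad V_{il}=\frac{\kappa}{d^2}\qquad(i\in B_1,\ l\in B_2). \tag{10}$$

**Lemma 3:** Let $x$ have entries in $Z_D$, and let $\Lambda\subsetneq\mathrm{supp}(x)$. Define $T$, $\tilde h$ and $\tilde c$ as in (p3), with $\tilde G=I+V$ in place of $G$. Put $\ell=\max_{i\in T}|\tilde c_i|$. Then $\ell\ge1$, and

$$|\tilde c_l|\le\tau\ell\quad\text{for all }l\notin\mathrm{supp}(x),\qquad\text{where }\tau=\max\{\kappa,\,b(1+\kappa)\}<1 .$$

### A. Proof of Theorem 1

Fix $S$ and $j$ as in (1). In both parts we apply Lemma 1 and write $E=\max_{i\in S}|c_i-\lambda\sigma_i|$, so that $L\le\lambda+E$.

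(a) Take $Y_i=Z_D$ and

$$\frac12<\lambda<\frac{D_t+1}{1+t}-\frac12 .$$

This interval is nonempty because $D_t>t$. For every $w\in\mathbb F$,

$$\operatorname{dist}(w,Z_D)\le\max\{1/2,\ |w|-D\}. \tag{11}$$

Suppose that $E>1/2$, and let $i$ attain $E$. By (i), (11) and (ii),

$$E\le|g_i|-D\le\lambda+t(\lambda+E+\mu D)-D=(1+t)\lambda-D_t+tE<\frac{1-t}{2}+tE\le E .$$

This is impossible, so $E\le1/2$. Hence $\operatorname{Re}(\bar\sigma_ic_i)\ge\lambda-1/2$ for all $i\in S$, and $L\le\lambda+1/2$. By (8),

$$\|\beta\|_1\le t\,\frac{\lambda+1/2}{\lambda-1/2}.$$

Letting $\lambda$ tend to the upper end of its interval gives (3).

(b) Take $0<\lambda<(D_1-2)/2$ and $Y_i=\sigma_iY$, where

$$Y=\{z\in\mathbb C:\ |\operatorname{Im}z|\ge1,\ |z|\le D\}.$$

Let $|w|\le D-1$. The points of $\{|\operatorname{Im}z|\ge1\}$ nearest to $w$ have the same real part as $w$ and lie within distance $1$ of it. They therefore belong to $Y$, and they are also the points of $Y$ nearest to $w$. Since distance is 1-Lipschitz, $\operatorname{dist}(w,Y)\le\max\{1,|w|-D+2\}$ for all $w\in\mathbb C$.

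By (ii), every $i\in S$ satisfies

$$|g_i|\le2\lambda+E+\mu D<D-2+E .$$

If $E>1$, an index attaining $E$ would give $E\le|g_i|-D+2<E$. Thus $E\le1$, and $|g_i|<D-1$ for all $i$.

It follows from (i) that $\bar\sigma_ic_i-\lambda$ is purely imaginary and has modulus at most $1$. Now (8) gives $\lambda\|\beta\|_1\le t\sqrt{\lambda^2+1}$. Letting $\lambda\to(D_1-2)/2$ proves (4). ∎

### B. Proof of Theorem 2

Apply Lemma 2 with $\delta=\eta K^{-1/(2m+2)}$, so that $q=K^{1/(m+1)}$. Put $k_0=K$ and $k_{s+1}=\lfloor k_s/q\rfloor$. Then $k_m\le q$, and (p2) gives

$$\rho_{k_m}\le\frac{\delta\sqrt q}{1-\delta}\le2\eta .$$

Using (9) $m$ times, we obtain

$$\rho_K\le(1-3\eta)^{-m}\big(2\eta+mt(1+\eta)\big).$$

For $0\le\eta\le1/5$ we have $(1-3\eta)^{-1}\le e^{5\eta}$ and $1+\eta\le e^\eta$. This proves (5). ∎

### C. Proof of Theorem 3

In each part we construct a positive definite $G$ with unit diagonal and take $A=G^{1/2}$. Signals in $\Sigma_K(D)$ are scaled to have entries in $Z_D$.

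(a) Take a rooted tree of depth $m$ in which every non-leaf has $d$ children. Add isolated vertices until there are $K+1$ vertices. Let $W$ be $\theta/d$ times the adjacency matrix, and put $G=I-W$.

Write $W=P+P^{\mathsf T}$, where $P$ contains the parent-to-child entries. The rows of $P$ have disjoint supports and norm at most $\theta/\sqrt d$. Hence $\|W\|_2\le2\theta/\sqrt d<1$, which gives the RIC bound. Also,

$$\|W\|_\infty\le\theta(1+1/d)<1 .$$

*Recovery.* Let $x\in\Sigma_K(D)$, and let $\Lambda,T,h,c$ be as in (p3). Since $h=Wh$ on $\Lambda$, the maximum of $|h|$ is attained on $T$. Thus $\|h\|_\infty\le D$, and

$$|c_l|=|(Wh)_l|\le\theta D(1+1/d)\qquad(l\notin\mathrm{supp}(x)). \tag{12}$$

Choose $i\in T$ with no proper descendant in $T$. We claim that every proper descendant $l$ of $i$, with parent $p$, satisfies $|h_l|\le|h_p|/d$.

We argue from the leaves upward. If $l\notin\mathrm{supp}(x)$, then $h_l=0$. Otherwise $l\in\Lambda$, and the claim for the children of $l$ gives

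$$|h_l|\le\frac\theta d\big(|h_p|+|h_l|\big).$$

So $|h_l|\le\theta|h_p|/(d-\theta)\le|h_p|/d$, as claimed.

The children of $i$ therefore have total magnitude at most $|h_i|$, and its parent, if any, has magnitude at most $D$. Hence

$$|c_i|\ge|h_i|-\frac\theta d\big(D+|h_i|\big)\ge1-\frac{2\theta D}{d}. \tag{13}$$

Since $\theta D(1+3/d)=1-9/d^2<1$, the bound (13) strictly exceeds (12). So OMP next selects an index of $T$, and by induction it recovers $x$.

*The coefficient.* Let $j$ be the root, and let $S$ contain all other vertices. Then

$$A_S^\dagger\alpha_j=-\sum_{s\ge0}W_{SS}^s\,W_{Sj}.$$

All terms in the sum are entrywise nonnegative. Each of the $d^k$ vertices at depth $k$ receives at least $(\theta/d)^k$ from its path to the root. Summing over $k=1,\dots,m$ gives (6).

(b) Let $K\ge d+d^2$, take $V$ from (10) on $K+1$ indices, and put $G=I+V+V^{\mathsf T}$. The squared Frobenius norm of $V$ is at most $3/d$, so $\|G-I\|_2\le2\sqrt{3/d}$. For large $d$, the matrix $G$ is positive definite and $\delta_{K+1}\le\delta$.

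*Recovery.* We have

$$\|V\|_\infty\le2,\qquad\|G-\tilde G\|_\infty=\|V^{\mathsf T}\|_\infty\le2/d .$$

Also $V_{\Lambda\Lambda}^3=0$, so $\|\tilde G_{\Lambda\Lambda}^{-1}\|_\infty\le7$ for every $\Lambda$. For $d\ge28$, a Neumann series gives

$$\|G_{\Lambda\Lambda}^{-1}\|_\infty\le14,\qquad\|G_{\Lambda\Lambda}^{-1}-\tilde G_{\Lambda\Lambda}^{-1}\|_\infty\le196/d .$$

The formula in (p3) now yields $\|c-\tilde c\|_\infty\le C_0D/d$ with an absolute constant $C_0$, uniformly in $x$, $\Lambda$ and $K$.

By Lemma 3, the largest correct entry of $\tilde c$ exceeds every wrong entry in modulus by at least $1-\tau$. So OMP recovers all of $\Sigma_K(D)$ once $2C_0D/d<1-\tau$.

*The coefficient.* Let $x$ equal $1-\kappa$ on $B_1$, $1$ on $B_2$, and $0$ elsewhere. Then $\tilde Gx$ equals $1$ on $S=B_1\cup B_2$, and $(Gx)_j=2b$. Hence $\|(Gx)_S\|_\infty\le1+2/d$, and (p1) gives

$$\rho_K\ge\frac{2b}{1+2/d}.$$

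Choose $b$ close to $1/(1+\kappa)$, and then choose $d$ large. The number $2/(1+\kappa)$ equals $1+1/(4D+1)$ in the real case and $1+1/(8D^2-1)$ in the complex case. This proves (7). ∎

### D. Proof of Corollary 1

(a) Put $m=\lfloor1/(2\gamma)\rfloor$. If $m=0$, use (p2). Otherwise $\eta=K^{1/(2m+2)-\gamma}\to0$, and Theorem 2 gives the upper bound $m+o(1)$.

For the lower bound, take $d=\lceil4K^{2\gamma}\rceil$. Since $2\gamma m<1$, we have $d+\dots+d^m\le K$ for large $K$. Then (6) gives $m-o(1)$.

(b) Put $\nu=\ln K/(2\ln(1/\delta))$. For the upper bound, take

$$\eta=(\ln K)^{-2},\qquad m=\left\lceil\frac{\ln K}{2\ln(\eta/\delta)}\right\rceil .$$

Theorem 2 applies, with $m\sim\nu$ and $m\eta\to0$.

For the lower bound, take $d=\lceil4/\delta^2\rceil$ and $m=\lfloor\ln(K/2)/\ln d\rfloor$. Theorem 3(a) applies, with $m\sim\nu$ and $m/d\to0$, so that $\theta^m\to1$.

(c) Since $\mu\le\delta$, Theorem 1(a) gives $\Gamma_{\mathbb F}(D)-1\le2/(D-1)$. This is at most $10/(D^2-1)$ when $D\le4$. For $D\ge4$, Theorem 1(b) gives

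$$\Gamma_{\mathbb C}(D)-1\le\frac{2}{(D-2)^2}\le\frac{10}{D^2-1}.$$

Letting $d,m\to\infty$ in (6) gives $\Gamma_{\mathbb F}(D)-1\ge(2-D)/(D-1)$. This proves both lower bounds for $D\le1.9$. For $D\ge1.9$ they follow from (7), because $(D-1)/(4D+1)$ and $(D^2-1)/(8D^2-1)$ both exceed $1/11$ there. ∎

## IV. Conclusion

We have measured what the success of OMP on flat signals implies about all signals on the same matrix, for unit-norm columns and noiseless data. Flat signals are asymptotically the worst case when $\delta_{K+1}=o(K^{-1/4})$, and the exponent $1/4$ is optimal. For larger polynomially small RICs, the exact recovery coefficient can exceed the flat threshold by the factor in Corollary 1(a). Success on a bounded dynamic range does not certify exact recovery, although on incoherent matrices it bounds the coefficient independently of $K$. The order of $\Gamma_{\mathbb F}(K,\delta,1)$ for constant $\delta$ and the exact values of $\Gamma_{\mathbb F}(D)$ remain open.

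## Appendix I

### A. Proof of Lemma 1

Let $x$ minimize

$$x^*Gx-2\lambda\operatorname{Re}\sum_{i\in S}\bar\sigma_ix_i$$

over the vectors supported in $S$ with $x_i\in Y_i$. Since $G_{ii}=1$, the number $f_i=\sum_{l\ne i}G_{il}x_l$ does not depend on $x_i$. As a function of $x_i$ alone, the objective is $|x_i-g_i|^2$ plus a constant. This proves (i).

Let $x'$ be $x$ with its $i$th entry set to zero, so that $(Gx')_i=f_i$. If $x'=0$, then (ii) is trivial. Otherwise $x'\in\Sigma_K(D)$ and $i\notin\mathrm{supp}(x')$. For $l\in\mathrm{supp}(x')$,

$$|(Gx')_l|=|c_l-G_{li}x_i|\le L+\mu D .$$

Applying (2) to $x'$ proves (ii).

By (p1), the left side of (8) equals $\operatorname{Re}(Gx)_j$. This is zero if $x=0$, and at most $tL$ by (2) otherwise. ∎

### B. Proof of Lemma 2

The case $k=0$ is trivial. For $k\ge1$, choose $S$ and $j$ attaining $\rho_k$. Apply Lemma 1 with $D=1$, $Y_i=Z_1$ and $\lambda=1/2+\eta$. Since $\mu\le\eta$, (ii) gives $|f_i|\le L+\eta$.

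*Step 1: $L\le1+\eta$.* Suppose that $|c_i|=L>\lambda+1/2$. Then $s=|x_i-g_i|>1/2$. Since $x_i$ is a point of $Z_1$ nearest to $g_i$, it follows that

$$|x_i|=1,\qquad g_i=(1+s)x_i,\qquad c_i=\lambda\sigma_i-sx_i .$$

Hence

$$|f_i|^2=L^2+1-2\operatorname{Re}(\bar x_ic_i)\ge L^2+2s-2\eta .$$

On the other hand, $L\le\lambda+s$, so

$$|f_i|^2\le(L+\eta)^2\le L^2+2\eta(\lambda+s)+\eta^2 .$$

Together these give $2s(1-\eta)\le3\eta+3\eta^2$. The left side exceeds $0.8$ and the right side is at most $0.72$, a contradiction.

*Step 2: most correlations are close to $\sigma_i$.* Step 1 gives $|f_i|\le1+2\eta$, and so $|g_i|\le3/2+3\eta$. By (i) and (11), $|c_i-\lambda\sigma_i|\le1/2+3\eta$. Therefore

$$\operatorname{Re}(\bar\sigma_ic_i)\ge-2\eta\qquad\text{for all }i\in S. \tag{14}$$

Now suppose that $|f_i|<\eta$. Then $\operatorname{Re}(\bar\sigma_ig_i)>1/2$, so $x_i=g_i/|g_i|$ and $|\operatorname{Im}(\bar\sigma_ix_i)|\le2\eta$. Thus $\operatorname{Re}(\bar\sigma_ix_i)\ge\sqrt{1-4\eta^2}\ge1-\eta$, and

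$$\operatorname{Re}(\bar\sigma_ic_i)\ge1-2\eta. \tag{15}$$

Since $f=(G_{SS}-I)x_S$, we have $\|f\|_2^2\le\delta^2k$. So (15) fails for at most $k'=\lfloor k/q\rfloor$ indices.

Let $T\subset S$ index the $\min\{k',|S|\}$ largest values of $|\beta_i|$. From (8), (14), (15) and Step 1,

$$(1-2\eta)\|\beta\|_1-\|\beta_T\|_1\le t(1+\eta). \tag{16}$$

*Step 3: passing to the smaller support.* We claim that

$$\|\beta_T\|_1\le\rho_{k'}+\eta\|\beta\|_1. \tag{17}$$

This is clear if $T=\varnothing$ or $T=S$. Otherwise put $U=S\setminus T$. The rows indexed by $T$ in the equation $G_{SS}\beta=A_S^*\alpha_j$ give

$$A_T^\dagger\alpha_j=\beta_T+G_{TT}^{-1}G_{TU}\beta_U .$$

By the choice of $T$,

$$|T|\,\|\beta_U\|_2^2\le\|\beta_T\|_1\|\beta_U\|_1\le\tfrac14\|\beta\|_1^2 .$$

Using (p2), we get

$$\|G_{TT}^{-1}G_{TU}\beta_U\|_1\le\sqrt{|T|}\,\frac{\delta}{1-\delta}\,\|\beta_U\|_2\le\eta\|\beta\|_1 .$$

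Since $\|A_T^\dagger\alpha_j\|_1\le\rho_{k'}$, this proves (17). Combining (16) and (17) gives (9). ∎

### C. Proof of Lemma 3

On $B_2$ and on the spare indices we have $\tilde c_l=\tilde h_l$. Both vanish there unless $l\in T$. Hence $v=d^{-2}\sum_{l\in B_2}\tilde h_l$ satisfies $|v|\le\min\{\ell,D\}$. The remaining entries are

$$\tilde c_i=\tilde h_i+\kappa v\quad(i\in B_1),\qquad \tilde c_j=\tilde h_j+\frac bd\sum_{i\in B_1}(\tilde c_i+v). \tag{18}$$

If $T$ meets $B_2$ or the spare indices, then $\ell\ge1$. If it does not, then $v=0$, and $\tilde c_i=x_i$ for $i\in T\cap B_1$. If that set is also empty, then $T=\{j\}$, $\tilde c$ vanishes on $B_1$, and $\tilde c_j=x_j$. So $\ell\ge1$ in all cases.

An index of $B_1$ outside $\mathrm{supp}(x)$ has $|\tilde c_i|=\kappa|v|\le\kappa\ell$. It remains to treat the case $j\notin\mathrm{supp}(x)$. By (18), it suffices to show that

$$|\tilde c_i+v|\le(1+\kappa)\ell\qquad\text{for every }i\in B_1. \tag{19}$$

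For $i\notin T$, the entry $\tilde c_i$ is $0$ or $\kappa v$, and (19) holds. Let $i\in T$, and write $z=\tilde c_i=x_i+\kappa v$. Then $|z|\le\ell$ and $|x_i|\ge1$.

*Real case.* By symmetry, assume that $v\ge0$. If $x_i\le-1$, then $-\ell\le z+v\le(1+\kappa)v\le(1+\kappa)\ell$.

If $x_i\ge1$, then $\ell\ge z\ge1+\kappa v$. Also $(1-\kappa^2)v\le2(1-\kappa)D=\kappa$, so $v\le\kappa(1+\kappa v)\le\kappa\ell$. Hence $0\le z+v\le(1+\kappa)\ell$.

*Complex case.* We use the identity

$$\kappa|z+v|^2+|z-\kappa v|^2=(1+\kappa)\big(|z|^2+\kappa|v|^2\big).$$

Since $|z-\kappa v|\ge1$, $\kappa+\kappa^2\ge1$ and $|v|\le\min\{\ell,D\}$, it gives

$$\begin{aligned}\kappa|z+v|^2-\kappa(1+\kappa)^2\ell^2&\le(1+\kappa)\big[(1-\kappa-\kappa^2)\ell^2+\kappa|v|^2\big]-1\\&\le(1+\kappa)(1-\kappa^2)|v|^2-1\\&\le4(1-\kappa)D^2-1=0 .\end{aligned}$$

This proves (19). ∎

## Appendix II

We verify the last two statements of Remark 3. On a block-diagonal matrix, selecting a column changes the residual only within that column's block. OMP therefore interleaves its runs on the separate blocks.

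*Gaussian signals.* Take the matrix of Theorem 3(a) with $D=1$, $m=2$, $K=d+d^2$ and $d\ge\max\{8,4/\delta^2\}$. Let $j$ be the root, let $S$ contain the other vertices, and put $\beta=A_S^\dagger\alpha_j$. Then $\|\beta\|_1\ge\theta+\theta^2>1$.

By (p1), the signal on $S$ with $(Gx)_S=\sigma$, the sign vector of $\beta$, gives the root a strictly larger correlation than any other vertex. This is an open condition. It therefore has some probability $p>0$ under i.i.d. Gaussian entries on $S$.

Now form the direct sum of $M$ copies of this matrix. It satisfies $\|G-I\|_2\le\delta$. The recovery argument in Section III-C applies unchanged to a forest, so OMP recovers every flat signal.

Put i.i.d. Gaussian entries on all non-root vertices. With probability at least $1-(1-p)^M$, there is a block in which the first index that OMP can select is the root. OMP then fails. This probability is at least $1-\varepsilon$ for large $M$.

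*Wide matrices.* Take the direct sum of a matrix from Theorem 3 with a real unit-norm matrix whose RIC of order $K+1$ is below both $1/\sqrt{K+1}$ and the stated RIC bound. Such matrices exist with arbitrarily many times more columns than rows, for example by normalizing a large Gaussian matrix. By [3], OMP recovers every $K$-sparse signal in the added block. The direct sum therefore keeps the recovery property, the RIC bound and the lower bound on $\rho_K$.
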